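# Frugal Tuning of Linkage Clustering: How the Number of Pieces Grows with the Merge Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning an algorithm is cheaper when its training runs are stopped early. Balcan, Sandholm, and Vitercik use this idea to learn a finite set of good parameters from an infinite space. The size of that set is governed by the number of pieces of the capped loss. For linkage clustering on $n$ points, stopped after $\tau$ merges, they bound this number by $O(n^8)$ per instance, whatever the cap. We determine how much the cap saves. The worst case is $\Theta(\tau^2n^6)$ once $\tau$ exceeds a constant times $\log^2 n$. For smaller caps, the exponent of $n$ forms a staircase with steps at 3, 4, 5, and 6. For constant caps, it approaches 3 exponentially fast in $\tau$. The lower bounds use Euclidean instances and count distinct loss vectors, so they apply to every implementation of the partitioning routine.

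## 1 Introduction

Linkage algorithms cluster data by repeatedly merging the two closest clusters. The right meaning of "closest" varies between applications, so it is natural to learn it. A standard family weights the smallest distance between two clusters by $\rho$ and the largest by $1-\rho$. On a fixed instance, the merges are a piecewise constant function of $\rho$, and exact tuning methods enumerate the pieces.

Two lines of research bear on the cost of tuning. The first counts pieces in order to prove generalization [8]. For the family above, Balcan, Nagarajan, Vitercik, and White [2] show that there are $O(n^8)$ pieces, because eight points determine a comparison between two merges. The second line saves work by capping training runs [9, 11]. Balcan, Sandholm, and Vitercik [3] combine the two and introduce *$\tau$-capped $\rho$-linkage*, which stops after $\tau$ merges. Their learner keeps the cap proportional to the optimal loss. For clustering, however, their bound on the number of pieces remains $O(n^8)$ at every cap.

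We ask what the true dependence on the cap is. Let $K(n,\tau)$ be the largest number of different sequences of first $\tau$ merges that one instance with at most $n$ points can produce as $\rho$ varies. Logarithms are base 2, $L=\log n$, and $f\ll g$ means $f=o(g)$.

**Theorem 1.1 (Informal).** *For an absolute constant $C$, the following hold.*

| Cap | $K(n,\tau)$ |
|---|---|
| $\tau$ a large constant | $n^{3-2^{-\Theta(\tau)}}$ |
| $1\ll\tau\ll L/\log L$ | $n^{3+o(1)}$ |
| $CL/\log L\le\tau\ll L/\log\log L$ | $n^{4+o(1)}$ |
| $CL\le\tau\ll (L/\log L)^2$ | $n^{5+o(1)}$ |
| $CL^2/\log L\le\tau\le n^{o(1)}$ | $n^{6+o(1)}$ |
| $CL^2\le\tau\le n-1$ | $\Theta(\tau^2n^6)$ |

*On a sample of $m\ge20L$ instances, the worst-case size of the partition needed by the learner of [3] is $m$ times the stated amount.*

The exponent counts how many of the eight points in a comparison can vary freely. Two of them always lie in a fixed set of $O(\tau)$ points, which gives $\tau^2n^6$. Three vary almost freely after a constant number of merges. The other three become free one at a time, as the budget allows clusters to gather more information about $\rho$. Our upper bounds limit this information. Our lower bounds build instances on which the clusters read off the binary expansion of a rescaled $\rho$.

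## 2 Problem definition

An instance is a set $V$ of at most $n$ points with a metric $d$. For $\rho\in[0,1]$, $\rho$-linkage starts from singletons and repeatedly merges the two clusters that minimize
$$\xi_\rho(A,B)=\rho\min_{a\in A,\,b\in B}d(a,b)+(1-\rho)\max_{a\in A,\,b\in B}d(a,b).$$
This is the family $\mathcal A_2$ of [3]. The *run* at $\rho$ is the sequence of the first $\tau$ merges, or of all merges if there are fewer. Thus $K(n,\tau)$ is the maximum number of runs. A point is *used* once it lies in a non-singleton cluster. Before any merge of a run, fewer than $2\tau$ points are used and each cluster has at most $\tau$ points.

We break ties as follows. Sort the pairs of points once by distance, ordering equal distances arbitrarily. For disjoint sets $A$ and $B$, the *near pair* $e$ and *far pair* $f$ are the first and last pairs with one point in each set. We call $(e,f)$ the *signature* of $(A,B)$. Let $\prec_\rho$ order signatures lexicographically by
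$$\big(\rho\, d(e)+(1-\rho)\,d(f),\ e,\ f\big).$$
The algorithm makes the available merge with the least signature. Our lower bounds do not depend on the tie rule.

We use three immediate facts.

- **(F1)** For two signatures $g,g'$, the set $\{\rho:g\prec_\rho g'\}$ is an initial or final segment of $[0,1]$. So *cutting* by $N$ comparisons, to make their outcomes constant, adds at most $N$ intervals. The parameters that give any fixed prefix of a run form an interval.
- **(F2)** If the runs at $\rho$ and $\rho'$ first differ in merges with signatures $g$ and $g'$, then $g\prec_\rho g'$ and $g'\prec_{\rho'}g$.
- **(F3)** If $A'\subseteq A$ and $B'\subseteq B$ contain the near pair of $(A,B)$, then $(A',B')\preceq_\rho(A,B)$.

The last is a form of the classical reducibility property [5].

### 2.1 Example applications

In [3], a cost function decides whether the forest built so far yields an admissible clustering. The loss $\ell(\rho,j)$ is the number of merges needed to reach admissibility on instance $j$. Given a sample $\mathcal S$, the routine $\mathrm{Partition}(\mathcal S,\tau)$ divides the parameters into cells on which $\min\{\ell(\rho,j),\tau\}$ is constant for each $j\in\mathcal S$, as is the fraction of instances solved within the cap. The runs determine these quantities. Partitioning by runs therefore gives, for every cost function,
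$$|\mathrm{Partition}(\mathcal S,\tau)|\le|\mathcal S|\,K(n,\tau).\tag{1}$$

**Must-link constraints.** Our lower bounds use a simple cost. The instance names two points, and a clustering is admissible if it puts them together. The loss is the number of merges until they meet.

**A prescribed number of clusters.** A pruning into $k$ clusters requires $\tau\ge n-k$. Small caps therefore concern tasks in which most points stay alone, such as removing duplicates.

## 3 A data-dependent set of seeds

We first show that a small set of points, independent of $\rho$, takes part in every merge.

**Lemma 3.1.** *Every instance has a set $R$ of at most $4\tau$ points, called seeds, and a set $R^+\supseteq R$ of at most $12\tau^2$ points, with the following properties. Suppose the run at $\rho$ merges $A$ and $B$, with near pair $a\in A$, $b\in B$. Then:*

1. *At least one of $a,b$ is a seed.*
2. *Fewer than $2\tau$ points $c\notin A$ satisfy $(A,\{c\})\prec_\rho(A,\{b\})$.*
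3. *If $B$ is a singleton, then $a\in R^+$.*

*Proof.* Build a matching greedily along the sorted list of pairs, stopping at $2\tau$ edges or at the end of the list. Let $R$ be its set of endpoints. If $\{a,b\}$ avoids $R$, then $2\tau$ matching edges precede it. One of these joins two unused points. By (F3), merging those two points precedes merging $A$ and $B$, a contradiction.

For Part 2, (F3) gives $(A,\{c\})\prec_\rho(A,B)$, so every such $c$ is already used.

For Part 3, let $R^+$ consist of the seeds and the $2\tau$ nearest neighbors of each seed, in the sorted order. If $a\notin R$, then $b\in R$. Part 2 with the roles exchanged shows that $a$ is among the $2\tau$ nearest neighbors of $b$. ∎

**Theorem 3.2.** $K(n,\tau)\le2\tau^2n^6$.

*Proof.* At most $4\tau n\binom n2\le2\tau n^3$ signatures have a near pair that meets $R$. Cut by all comparisons among them. By Lemma 3.1 and (F2), the run is constant on each of the at most $\binom{2\tau n^3}{2}+1$ intervals. ∎

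## 4 Our main result: The number of pieces as a function of the cap

We state the lower bounds in terms of losses, so that they survive any attempt to combine cells.

**Definition 4.1.** A triple $(n,\tau,T)$ is *hard* if for every $m\ge T$ there are $m$ Euclidean must-link instances, each with at most $n$ points, such that:

1. one of them has at least $2^T$ runs;
2. the $\tau$-capped losses pseudo-shatter $T$ of them;
3. as $\rho$ varies, their vector of losses takes at least $(m-T+1)(2^T-1)$ values with all entries at most $\tau$.

**Theorem 4.2.** *Let $4\le\tau\le n-1$.*

1. *We have*
$$K(n,\tau)\le\min\Big\{(12\tau^2)^\tau\, n^{3(1-2^{-\tau})},\ \ (\log\tau)^{O(\tau)}\,n^4,\ \ \tau^{O(\sqrt\tau)}\,n^5,\ \ 2\tau^2n^6\Big\}.$$
2. *There is an absolute constant $C$ such that, for large $n$, some triple $(n,\tau,T)$ is hard with*
   - *(a) $2^T\ge n^{3-\beta}$, if $\beta\in(0,1)$ is fixed and $\tau\ge C\log(2/\beta)$;*
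   - *(b) $2^T\ge n^{4-o(1)}$, if $\tau\ge CL/\log L$;*
   - *(c) $2^T=\Omega(n^5)$, if $\tau\ge CL$;*
   - *(d) $2^T\ge n^{6-o(1)}$, if $\tau\ge CL^2/\log L$;*
   - *(e) $2^T=\Omega(\tau^2n^6)$, if $\tau\ge CL^2$.*

*Proof.* Part 1 combines Theorem 3.2 with Lemmas 4.3 and 4.5. For Part 2, Lemma 4.6 turns certain programs into hard triples, and Lemmas 4.7 and 4.8 supply the programs. ∎

Theorem 1.1 follows by substitution. Its claim about samples follows from (1) and Definition 4.1, since $T\le\log K(n,\tau)\le 8L+1$.

### 4.1 Upper bounds

Call a merge *simple* if it involves a singleton. By Lemma 3.1, its signature has the form $(\{a,c\},\{a',c\})$ with $a\in R^+$. There are at most $12\tau^2n^2$ such *simple signatures*. Those with a given $(a,a')$ form a *group*. Summed over all groups, there are at most $12\tau^2n^3$ ordered pairs of signatures within a group.

**Lemma 4.3.** $K(n,\tau)\le(12\tau^2)^\tau n^{3(1-2^{-\tau})}$.

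*Proof.* Fix an instance, and let $K_t$ count the prefixes of length $t$. For $t<\tau$, consider the merges that can extend one prefix. At most one joins two singletons, because the order of such merges does not depend on $\rho$. Together with the merges of two non-singletons, this accounts for at most $\tau^2$ extensions.

Each other extension joins a non-singleton to a singleton. Its points $a,a'$ are used, so these extensions lie in at most $4\tau^2$ groups.

Suppose a group contains $w\ge1$ extensions of the prefix. By (F2), every comparison between two of them changes its outcome within the prefix's interval. By (F1), a given comparison does this for at most one prefix of length $t$. Summing over prefixes and their nonempty groups gives $\sum w(w-1)\le12\tau^2n^3$. The sum has at most $4\tau^2K_t$ terms, so Cauchy–Schwarz yields
$$K_{t+1}\le5\tau^2K_t+\sum(w-1)\le5\tau^2K_t+7\tau^2\sqrt{K_tn^3}.$$
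Induction from $K_0=1$ gives $K_t\le(12\tau^2)^tn^{3(1-2^{-t})}$. ∎

Now cut $[0,1]$ by all comparisons within groups. Call the resulting $O(\tau^2n^3)$ intervals *windows*. Fix an integer $s\ge2$. A merge that is not simple is *big* if both clusters have more than $s$ points, and *small* otherwise.

For a small merge $(A,B)$, name the clusters by a fixed rule so that $|B|\le s$. Write its signature as $(\{a,b\},\{a',b'\})$ with $b,b'\in B$. We call $a'$ its *free point*. The next lemma shows that the window nearly determines the other three points.

**Lemma 4.4.** *Over all small merges of all runs in one window, the triple $(a,b,b')$ takes at most $\Phi=\tau^{O(s)}$ values. Every run has at most $2\tau/s$ big merges.*

Within a window, a comparison of two small merges thus has only two free points. This explains the exponent $3+2=5$. If the free points coincide, the exponent is 4.

**Lemma 4.5.** $K(n,\tau)\le\tau^{O(\sqrt\tau)}n^5$ *and* $K(n,\tau)\le(\log\tau)^{O(\tau)}n^4$.

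Both lemmas are proved in Appendix A.

### 4.2 Lower bounds

**High-level description of the construction.** We write $\rho=(1-\eta x)/2$ for a tiny $\eta>0$. We regard the irrational number $x=\sum_{i\ge1}x_i2^{-i}\in(0,1)$ as an input. A growing cluster absorbs one point at a time, and its choices record bits of $x$. Points that it has absorbed can veto later candidates by being far from them. We first describe this process abstractly.

**Programs.** A *program* has a *root* and disjoint nonempty finite sets $V_0,V_1,\dots$ of *candidates*. These sets are its *stages*, and $V_0$ has one element. Each point has a *label*, which assigns values to some of the bits of $x$. Labels are empty unless specified.

Two distinct points *conflict* if their labels disagree or they lie in the same stage. A program may also declare conflicts between its candidates.

Each candidate $c\notin V_0$ has a slope $\sigma(c)\in(0,\frac12]$, an earlier stage called its *source*, and a real table $G(\cdot,c)$ on that source. The defaults are slope $\frac12$, source $V_0$, and table zero.

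Initially the root and the element of $V_0$ are *selected*. Each later stage discards the candidates that conflict with a selected point. Among the rest, it selects the one with the least *score*
$$\sigma(c)\,x+G(v,c),$$
where $v$ is the selected point of the source of $c$.

A bit is *known* once a selected label assigns it. A *register* for a set of known bits is a stage with one candidate labeled by each assignment to those bits. If all selected labels are true, only the true assignment survives. A register for no bits has one candidate.

**Duels.** Suppose exactly the first $t$ bits are known. The program may then hold a *duel* with two sides $e\in\{0,1\}$. Side $e$ consists of:

- two new registers $N_e,F_e$ of the main program;
- a new auxiliary program without duels, run on the same input, whose candidates' labels mention only the first $t$ bits, whose last two stages are registers $N'_e,F'_e$, and whose root is labeled $x_{t+1}=e$;
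- a slope $\sigma_e\in(0,\frac12]$ and real tables $G_e$ on $N_e\times N'_e$ and $G'_e$ on $F_e\times F'_e$.

Let $a,b,a',b'$ be the selected points of $N_e,N'_e,F_e,F'_e$. The side's score is
$$\sigma_ex+G_e(a,b)+G'_e(a',b').$$
The side with the smaller score wins. All its selected points, including its root, become selected points of the main program.

**Readers.** A program is a *$T$-bit reader* if its labels mention only the first $T$ bits and the following hold for every irrational $x\in(0,1)$:

- every stage and duel, including the auxiliary stages, has a unique winner;
- all selected candidates and winning roots have true labels;
- the first $T$ bits are known at the end.

Its *size* is the total number of candidates. Its *length* is the total number of stages and duels, plus $|N_0|+|N_1|$ for each duel. Both totals include the auxiliary programs.

**Lemma 4.6.** *There is an absolute constant $C_1$ such that, for $T\ge1$, a $T$-bit reader of size at most $n/C_1$ and length at most $\tau/C_1$ makes $(n,\tau,T)$ hard.*

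The proof is in Appendix B.

**Reading many bits with one merge.** Suppose $t$ bits are known, and put $\theta=\sum_{i\le t}x_i2^{-i}$. Let $W=2^w$, and let $Q\ge2$ be a power of two. For $0\le i<W$, define
$$\sigma_i=\frac1{Q+i},\qquad\gamma_i=2^{-t-w}\sum_{h=1}^ih(\sigma_{h-1}-\sigma_h),\qquad f_i(x)=\sigma_i(x-\theta)+\gamma_i.\tag{2}$$
Then
$$f_i(x)-f_{i-1}(x)=(\sigma_{i-1}-\sigma_i)(\theta+i2^{-t-w}-x).$$
The unique minimizer $i$ is therefore the number spelled by the next $w$ bits.

Storing $\theta$ in one point would take $2^t$ candidates. We avoid this with the identity
$$\sigma_i(uQ+v)=u+\sigma_i(v-iu).\tag{3}$$
Expand $2^t\theta=\sum_kQ^{2k}(u_kQ+v_k)$ in base $Q$, and set
$$y_{k,i}=v_k-iu_k,\qquad\theta^{(i)}=2^{-t}\sum_kQ^{2k}y_{k,i}.$$
By (3), $\sigma_i\theta-\sigma_i\theta^{(i)}$ does not depend on $i$. Replacing $\theta$ by $\theta^{(i)}$ in $f_i$ therefore preserves the minimizer. All the numbers $y_{k,i}$ lie in a fixed set $Y$ of at most $WQ$ integers. Each line thus needs to distinguish only $WQ$ values for a pair of digits that has $Q^2$ values.

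**Lemma 4.7.** *For every $T\ge1$, there are $T$-bit readers without duels of*

1. *size $O(2^{T/3+j})$ and length $O(\log(2+T/j))$, for any $j\ge1$;*
2. *size $2^{T/4+O(w2^w)}$ and length $O(T/w+2^w)$, for any integer $w\ge1$.*

*Consequently, Parts 2(a) and 2(b) of Theorem 4.2 hold.*

*Proof.* **First reader.** Suppose $t$ bits are known. Take $Q=2^{\lfloor t/6\rfloor+1}$, so that only $k=0,1,2$ occur. Create a register for each pair $(u_k,v_k)$.

Next create a stage with candidates $(i,y_0,y_1)\in\{0,\dots,W-1\}\times Y^2$. The label of this candidate says that the next $w$ bits spell $i$. For $k=0,1$, declare it in conflict with each register point for which $y_k\ne v_k-iu_k$. Exactly one candidate survives for each $i$.

Its source is the register for $(u_2,v_2)$. The candidate and its source determine $\theta^{(i)}$, so its score can be $\sigma_i(x-\theta^{(i)})+\gamma_i$. These four stages read $w$ more bits, and their total size is at most
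$$3Q^2+W^3Q^2\le16\cdot2^{3w+t/3}.$$

When $g=T-t$ bits remain, choose $w=\min\{g,\lceil g/18+j/3\rceil\}$. This step has size at most $128\cdot2^{T/3+j-g/6}$. The values of $g$ are distinct, so the sizes sum to $O(2^{T/3+j})$. Each step multiplies $g$ by at most $17/18$, and a step with $g\le j/3$ is the last. This gives the length bound.

**Second reader.** We proceed in phases. Suppose $t$ bits are known when a phase begins. Take $Q=2^{\lfloor t/8\rfloor+1}$, so that only $k=0,1,2,3$ occur, and create the four registers for $(u_k,v_k)$. For each $i<W$, create a stage $Z_i$ with candidate set $Y^2$. Declare conflicts with the registers so that only $(y_{2,i},y_{3,i})$ survives in $Z_i$.

The phase continues with $W$ stages, each reading $w$ bits. Their candidates are tuples $(h,i,y_0,y_1)$, where $h$ is an assignment to the bits read earlier in this phase. The label consists of $h$ followed by the $w$ bits of $i$. Conflicts on $y_0,y_1$ are declared as before, and the source is $Z_i$. Again one candidate survives for each $i$.

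The candidate and its source determine both $\theta^{(i)}$ and the contribution $\theta_h$ of the bits in $h$ to $x$. Give it the score $\sigma_i(x-\theta^{(i)}-\theta_h)+\gamma_i$, with $\gamma_i$ computed from (2) at position $t+|h|$. The stage then reads the next $w$ bits. We stop at bit $T$, using fewer lines in the last stage if necessary.

A full phase has $4+2W$ stages and reads $wW$ bits. Its size is at most
$$(4+W^3+W^32^{wW})Q^2=2^{t/4+O(wW)}.$$
Summing over the phases gives the stated bounds.

**Consequences.** For Part 2(a), use the first reader with $T=\lceil(3-\beta)L\rceil$ and $j=\beta L/4$. Its size is $o(n)$ and its length is $O(\log(2/\beta))$. For Part 2(b), use the second with $T=\lfloor4L-L^{2/3}\rfloor$ and $w=\lfloor\frac12\log L\rfloor$. Its size is $o(n)$ and its length is $O(L/\log L)$. Apply Lemma 4.6. ∎

**Reading further with duels.** The auxiliary programs can read the leading bits of $x$ for themselves. The main program then has to contribute only the trailing bits to each score.

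**Lemma 4.8.** *Parts 2(c), 2(d), and 2(e) of Theorem 4.2 hold.*

*Proof.* Fix integers $p,q,r\ge0$, and let $T=4p+2q+2r$. We hold one duel for each $t=0,\dots,T-1$. Put $k=\lfloor(T-t)/8\rfloor$ and write $z_+=\max\{z,0\}$. Split the $t$ known bits into eight consecutive, possibly empty, blocks:

- the first four have at most $(p-k)_+$ bits each and are stored in $N'_0,F'_0,N'_1,F'_1$;
- the next two have at most $(q-k)_+$ bits each and are stored in $F_0,F_1$;
- the last two have at most $(r-k)_+$ bits each and are stored in $N_0,N_1$.

This is possible because the total capacity is at least $T-8k\ge t$. Each auxiliary program first reads the prefix formed by the first four blocks, using Lemma 4.7. It skips this step if the prefix is empty.

Let $\phi_e$ be the contribution to $x$ of the four blocks on side $e$, so that $\theta=\phi_0+\phi_1$. This contribution is a sum over the blocks, so the tables can realize the scores
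$$\frac x2-\frac{\phi_0}4\quad\text{for side 0},\qquad\frac x4+\frac{\phi_1+2^{-t-1}}4\quad\text{for side 1}.$$
Their difference is $(x-\theta-2^{-t-1})/4$. Hence side $x_{t+1}$ wins, and its root records the new bit. We have built a $T$-bit reader.

Each value of $k$ occurs at most eight times. Apart from the readers inside the auxiliary programs, the size is therefore $O(2^p+2^q+2^r+T)$ and the length is $O(2^r+T)$. Let $C_0$ be a large integer constant.

*Part 2(c).* Take $q=\lfloor L\rfloor-C_0$, $p=\lfloor3q/4\rfloor$, and $r=0$. For $k<p$, use the first reader with $j=k+1$. Its size is $O(2^{4(p-k)/3+k})=O(2^{q-k/3})$, so the total size is $O(2^q)$. The total length is
$$O\Big(L+\sum_{j=1}^p\log\frac{6p}j\Big)=O(L).$$
Here $T=5L-O(1)$.

*Part 2(d).* Take $p=q=\lfloor L-L^{2/3}\rfloor$ and $r=0$. Use the second reader with $w=\lfloor\frac12\log L\rfloor$. The total size is $o(n)$, the length is $O(L^2/\log L)$, and $T=(6-o(1))L$.

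*Part 2(e).* Take $p=q=\lfloor L\rfloor-C_0$ and $r=\lfloor\log\tau\rfloor-C_0$. Use the second reader with $w=1$, which has size $O(2^{(p-k)_+})$ and length $O(L)$. The total size is $O(2^p)$, the length is $O(2^r+L^2)$, and $T=6L+2\log\tau-O(1)$.

The constants in the size and length bounds do not depend on $C_0$. Choosing first $C_0$ and then $C$ large enough lets us apply Lemma 4.6 in each case. ∎

## 5 Comparison to prior research

**Frugal training.** The main theorem of [3] states that, with high probability, the learner outputs at most $\sum_t|\mathrm{Partition}(\mathcal S_t,\tau^*)|$ parameters. Here $\mathcal S_t$ is the sample drawn in round $t$, and $\tau^*=16\sqrt[4]{1+\epsilon}\cdot OPT_{\delta/4}/\delta$, where $OPT_{\delta/4}$ is their tail-capped optimal loss and $\epsilon,\delta$ are accuracy parameters.

For clustering, their estimate is $O(n^8)$ per training instance. Equation (1) replaces it by $K(n,\lceil\tau^*\rceil)$. This is $o(n^8)$ whenever $\tau^*\ll n$, and at most $n^{3+o(1)}$ when $\tau^*\ll L/\log L$.

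Our lower bounds show that no implementation of Partition improves on the rates in Theorem 1.1. In the cells counted by Definition 4.1, every instance is solved within the cap. Given that sample and cap, the learner retains a parameter from every one of them.

**Pseudo-dimension.** Balcan et al. [2] show that the uncapped family has pseudo-dimension $\Theta(\log n)$. Our results give the leading constant for the capped must-link loss. Shattering $m$ instances requires $2^m\le mK(n,\tau)$, and a hard triple shatters $T$ instances. On the four steps of the staircase, the pseudo-dimension is therefore $(\alpha+o(1))\log n$ with $\alpha=3,4,5,6$. For $CL^2\le\tau\le n-1$, it is $6\log n+2\log\tau+O(\log\log n)$.

**Enumerating pieces.** Balcan, Dick, and Lang [1] arrange the prefixes of runs in an execution tree. Balcan, Seiler, and Sharma [4] give output-sensitive enumeration methods for several parameters. In that language, $K(n,\tau)$ is the worst-case width of the execution tree at depth $\tau$. We know of no earlier work that determines how this width depends on the depth.

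**Related techniques.** Using successive merges to extract bits of a parameter goes back to the lower bound for power-mean linkage in [2]. Sharma [10] uses growing clusters that read an assignment to prove that tuning that family is NP-hard. Computing through vetoes in a greedy process is familiar from the lexicographically first maximal clique problem [6]. Lemma 3.1 starts from the standard vertex cover given by a greedy matching. Lemma 4.3 uses the elementary Cauchy–Schwarz bound for point–line incidences, and identity (3) is a projective form of Elekes's grid with many incidences [7].

## 6 Conclusion

A merge cap reduces the worst-case number of pieces of $\rho$-linkage to $\Theta(\tau^2n^6)$ for $\tau\ge C\log^2n$. Smaller caps lower the exponent through 6, 5, 4, and 3. We locate the transition from 3 to 4 up to a constant factor in $\tau$. We locate the next two only up to factors of $O(\log\log\log n)$ and $O(\log\log n)$, and we do not determine the exponent inside the transitions. Our instances are high-dimensional and have finely tuned distances. The dependence on the cap in fixed dimension, or after random perturbation, remains open.

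## Appendix A: Additional proofs for the upper bounds

**Proof of Lemma 4.4.** Fix a window $J$. For a set $A$, consider all merges $(A,B)$ in runs with $\rho\in J$. Let $X(A)$ be the set of endpoints $b\in B$ of their near pairs. We claim that
$$|X(A)|\le6\tau^3.\tag{4}$$

We may assume $|A|\le\tau$, since otherwise $X(A)$ is empty. At most $4\tau$ members of $X(A)$ are seeds. Let $b$ be any other member, and let $(\{a,b\},\{a',b\})$ be the signature of $(A,\{b\})$. By Lemma 3.1(1), $a$ is a seed.

Consider the points $c\notin A$ for which $(A,\{c\})$ has signature $(\{a,c\},\{a',c\})$. These signatures lie in one group, so their order is constant on $J$. By Lemma 3.1(2), $b$ is among the first $2\tau$ of these points. There are at most $\tau^2$ choices of $(a,a')$. Hence $|X(A)|\le4\tau+2\tau^3$, proving (4).

Next we count the clusters with $j\ge2$ points that are formed in some run in $J$. Describe such a cluster by its merge tree, drawn as an ordered binary tree, with one integer at each leaf:

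- If two leaves are siblings, one is a seed $a$. Put it on the left and record its index in $R$. For the other leaf, record its index in $X(\{a\})$.
- If the sibling of a leaf is a non-singleton cluster $A$, record the leaf's index in $X(A)$.

The cluster can be recovered from the bottom up. There are at most $4^{j-1}$ tree shapes and at most $6\tau^3$ choices per leaf. So at most $(24\tau^3)^s$ clusters with between 2 and $s$ points occur in $J$.

In a small merge, $B$ is one of these clusters, $b,b'\in B$, and $a\in X(B)$. We may therefore take $\Phi=6\tau^3s^2(24\tau^3)^s$.

Finally, within one run, the minimal clusters with more than $s$ points are disjoint and consist of used points. There are at most $2\tau/s$ of them. The number of current clusters with more than $s$ points rises only when a minimal one is formed, and it falls at each big merge. This bounds the number of big merges. ∎

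**Proof of Lemma 4.5.** *The $n^5$ bound.* Start from the windows. Cut by every comparison between a simple signature and a signature whose near pair meets $R$. There are at most $24\tau^3n^5$ of these. Within each window, also cut by all comparisons among its at most $\Phi n$ signatures of small merges. This leaves $\tau^{O(s)}n^5$ intervals.

By (F2), if two runs in one interval first differ at some step, at least one of them makes a big merge at that step. So the list of big merges determines the run within the interval. Each entry consists of the time of the merge and the times at which its two clusters were formed. By Lemma 4.4, there are at most $(\tau^3+1)^{2\tau/s}$ lists. Thus
$$K(n,\tau)\le\tau^{O(s+\tau/s)}n^5.$$
Take $s=\lceil\sqrt\tau\rceil$.

*The $n^4$ bound.* Start again from the windows. Cut by all comparisons between simple signatures, of which there are at most $144\tau^4n^4$. Within each window, cut by all comparisons between small merges with the same free point, of which there are at most $\Phi^2n$. This leaves $\tau^{O(s)}n^4$ intervals. Fix one of them, $I$.

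We encode a run in $I$ in blocks of $s^2$ merges. At the start of a block, call the points used so far *old*. Cut $I$ by all comparisons among the at most $2\tau\Phi$ signatures of small merges whose free point is old. These cuts depend only on the window and the earlier merges. Record which of the at most $(2\tau\Phi)^2+1$ subintervals contains $\rho$.

The free point of a small merge is already used when that merge occurs. It is therefore either old or one of the at most $2s^2$ points first used earlier in the block. For each merge in the block, record one of the following symbols:

- simple;
- small, with an old free point;
- small, with the $i$-th newly used point as its free point, where $i\le2s^2$;
- big.

For a big merge, also record its two clusters, for which there are at most $\tau^2$ choices.

The record determines the run. Indeed, suppose two runs with the same record first differ at some step. The merges there are not big, since big merges are recorded explicitly. In each other case we have cut by the comparison between them, contradicting (F2). Counting records gives
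$$K(n,\tau)\le\tau^{O(s)}n^4\cdot\tau^{O(s)\lceil\tau/s^2\rceil}\cdot(2s^2+3)^\tau\cdot\tau^{4\tau/s}.$$
With $s=\lceil\log\tau\rceil$, the three powers of $\tau$ are each $2^{O(\tau)}$, and $(2s^2+3)^\tau=(\log\tau)^{O(\tau)}$. ∎

## Appendix B: From readers to clustering instances

**Proof of Lemma 4.6.** Fix $k\le T$ and a finite set of irrational inputs in $(0,1)$. We build an instance whose loss at $\rho=(1-\eta x)/2$ is $\ell_0+x_k$ for each of these inputs and all sufficiently small $\eta>0$. The number $\ell_0$ will not depend on $x$.

**Points.** Append two stages to the main program, each with one candidate. The first is the *delay point*, labeled $x_k=1$. Its stage selects nothing when $x_k=0$. The second is the unlabeled *target*. The must-link constraint joins the target to the main root.

The instance contains all roots and candidates. The *mate* of a root is the element of its program's stage $V_0$. For each point $a$ in a register $N_e$ of the main program, add a mate $\bar a$ and a *plug* $\hat a$. The plug conflicts with every point except $a$ and $\bar a$. The number of points is at most a constant times the reader's size.

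**Actions.** List the stages other than the sets $V_0$, together with the duels, in order of execution. Place the stages of each auxiliary program just before its duel, after that duel's main registers. Immediately after each register $N_e$, insert one *plug action* for each of its points. Number these actions $1,\dots,H-1$, and call an action's number its *time*.

**Distances.** Define symmetric functions $d_0,d_1$ by the table below. The first row overrides the others.

| Pair | $d_0$ | $d_1$ |
|---|---|---|
| two conflicting points | $3H$ | $0$ |
| a point and its mate | $0$ | $0$ |
| a root and a candidate $c$ of its program's stage at time $i$ | $i-\sigma(c)$ | $0$ |
| $a$ and $\hat a$, with plug action at time $i$ | $i$ | $0$ |
| $(a,b)\in N_e\times N'_e$, with duel at time $i$ | $i-\sigma_e$ | $2G_e(a,b)$ |
| a candidate $c$ and a point $v$ of its source | $H+\sigma(c)$ | $2G(v,c)$ |
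| $(a',b')\in F_e\times F'_e$ | $H+\sigma_e$ | $2G'_e(a',b')$ |
| any other pair | $H$ | $0$ |

The pairs in the third, fourth, and fifth rows are the *short pairs* of action $i$.

For distinct points, let $d=\Delta+d_0+\eta d_1$. For large $\Delta$, the distances $d/\Delta$ are close to those of a regular simplex. The associated Gram matrix is then positive definite, so $d$ is Euclidean. The value of $\Delta$ affects no comparison.

For two clusters, let $(m_0,m_1)$ and $(M_0,M_1)$ be the lexicographically least and greatest values of $(d_0,d_1)$ between them. For small $\eta$,
$$2\xi_\rho=2\Delta+(m_0+M_0)+\eta\big(m_1+M_1+x(M_0-m_0)\big)+O(\eta^2).\tag{5}$$
Call $m_0+M_0$ the *level* of the two clusters. There are finitely many inputs and pairs of clusters. For small enough $\eta$, the algorithm therefore minimizes the level first and the coefficient of $\eta$ second.

**Simulation.** A point and its mate have level zero, and all other levels are positive. So these disjoint couples merge first. We claim that the algorithm then performs the actions in order:

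- A stage joins the selected candidate, with its mate if it has one, to the cluster of its program's root.
- A plug action joins $\hat a$ to $\{a,\bar a\}$ if $a$ was not selected. Otherwise it does nothing.
- A duel joins the winning auxiliary cluster to the main cluster.

Suppose this holds before time $i$. We first rule out all pairs of clusters whose near pair is not a short pair of action $i$.

*No short pair.* Two clusters with no short pair between them have level at least $2H>H+i$.

*A short pair of a later action.* Every short pair has an endpoint whose mate is in the same cluster. That mate has $d_0\ge H$ to every point outside its couple. So if the near pair belongs to a later action, the level is at least $H+i+\frac12$.

*A short pair of an earlier action.* In this case there is a conflict between the two clusters, so their level is at least $3H$. We check each kind of action.

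- For a stage, an unselected candidate conflicts with the selected one, which is in the root's cluster. An unselected delay point conflicts with a true label in the main cluster.
- For a plug action, $a$ and $\hat a$ remain apart only if $a$ was selected. Then the main root conflicts with $\hat a$.
- For a duel, consider $(a,b)\in N_e\times N'_e$. If $a$ was not selected, its plug supplies the conflict. If $a$ was selected and $b$ was not, then $b$ has a false label on a bit known to the main cluster. If both were selected and remain apart, side $e$ lost, and its root conflicts with the winning root.

It remains to examine action $i$ itself.

*A stage.* A discarded candidate has level at least $3H$ with the root's cluster. For a surviving candidate $c$, the unique near pair joins $c$ to the root. The unique far pair joins $c$ to the selected point $v$ of its source. Every other pair between the two clusters has $d_0=H$. The level is thus $H+i$, and the coefficient of $\eta$ in (5) is
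$$(H-i)x+2\big(\sigma(c)x+G(v,c)\big).$$
The candidate with the least score is merged.

*A plug action.* If $a$ was not selected, then $\{a,\bar a\}$ and $\{\hat a\}$ have level $H+i$ and are merged. Otherwise their clusters conflict.

*A duel.* As above, a short pair $(a,b)$ is accompanied by a conflict unless both points were selected. The main cluster has no conflict with either auxiliary cluster: their labels on the first $t$ bits are true, and the main cluster does not yet mention bit $t+1$. On side $e$, the selected pairs $(a,b)$ and $(a',b')$ are the unique near and far pairs. The level is $H+i$, and the coefficient of $\eta$ is $(H-i)x$ plus twice the side's score. The winning side is merged.

If an action calls for no merge, its short pair is accompanied by a conflict, and we pass to the next time. This completes the induction.

Exactly one plug action per register $N_e$ does nothing. The number of merges up to and including the target's therefore depends on $x$ only through the delay point. It equals $\ell_0+x_k$, which is at most a constant times the reader's length. For a suitable $C_1$, the instance has at most $n$ points and $\ell_0+1\le\tau$.

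**Counting.** Take the $T$ instances for $k=1,\dots,T$, with a common $\eta$. Include one input from each interval $(h2^{-T},(h+1)2^{-T})$, for $0\le h<2^T$. These inputs realize every bit pattern, so the instances are pseudo-shattered at threshold $\ell_0+\frac12$. The loss of the last instance alternates along these inputs. By (F1), it has at least $2^T$ runs.

Finally, let $M=m-T+1$. For $1\le j<M$, make a copy of the last instance shifted by $z_j=j2^{-T}/M$. To do this, subtract the slope times $z_j$ from one table in every score. On input $x$, the copy behaves as the original does on $x-z_j$.

Choose an irrational input in each interval
$$\Big(2^{-T}\big(h+\tfrac iM\big),\ 2^{-T}\big(h+\tfrac{i+1}M\big)\Big),\qquad1\le h<2^T,\quad0\le i<M,$$
and take $\eta$ small enough for all the instances and inputs. The first $T$ losses determine $h$. The $j$-th shifted copy reports the parity of $h$ if $j\le i$, and the opposite parity otherwise, so the remaining losses determine $i$. We obtain $M(2^T-1)$ distinct loss vectors, each with all entries at most $\tau$. ∎
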